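# Wasserstein Ambiguity Sets for Stable LTI Systems with Bounded Noise: The Minimax Radius and a Conditional Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a Wasserstein ambiguity set for the $H$-step disturbance response of a linear time-invariant system can be when it is built from one input-output trajectory of length $T$. The plant is unknown, exponentially stable and excited by random signs. Its process and measurement noises are independent, bounded and i.i.d., with otherwise arbitrary unknown laws. With $n$ states and $p$ outputs, balls centered on empirical residuals need a radius of order at least $T^{-1/(pH)}$ in the worst case. We show that the minimax $r$-Wasserstein radius is $(H/T)^{1/\max\{n,p,2r\}}$ up to logarithms, with the lower bound holding for every observable plant and $2n\le H\le T$. The optimal estimator uses exhaustive search. For fixed $H$, we give a polynomial-time estimator whose sample complexity has exponent $pH/2+O(1)$. Under the planted noisy XOR conjecture, this exponent is optimal in polynomial time, up to the additive constant, for every stable observable plant with rational matrices and $A\neq0$. The optimal ball also gives closed-loop cost and CVaR guarantees, at all times after a logarithmic transient, for all bounded Lipschitz residual-feedback laws with fading memory.

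## 1 Introduction

Data-Driven Predictive Control (DDPC) computes control actions from recorded trajectories, through the fundamental lemma [2] or a fitted multi-step predictor [3]. When the noise law is unknown, distributionally robust formulations optimize against a Wasserstein ball of candidate laws [4,5]. A ball that contains the true law certifies all Lipschitz costs and constraints at once, and its radius sets the conservatism of the certificate.

Urkmez and Heshmati-Alamdari [1] build such a ball from a single trajectory of a system with process and measurement noise. Its center is the empirical law of the residuals of a subspace predictor. Their radius comes from [6] and decays no faster than $T^{-1/(pT_f)}$, where $T_f$ is the prediction horizon. The data requirement is therefore exponential in the horizon, and the radius is tuned by hand in their experiments. We ask whether any method can avoid this.

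It can be avoided when the noise is observed: one estimates the one-step law and takes products [7,8]. Related gains hold for fully observed graphical models [9]. In ARX models, the noise can be estimated from inputs and outputs [10]. In the setting of [1], however, each step introduces $n+p$ noise coordinates and only $p$ measurements. The noise cannot in general be reconstructed, even with known matrices, and its law need not be identifiable. Smaller radii tailored to a given loss class are also available [11], but those balls need not contain the true law.

We consider stable plants with independent bounded noises and random-sign excitation (Assumption 1). The contributions are as follows.

(i) We show that the minimax radius is $(H/T)^{1/\max\{n,p,2r\}}$ up to logarithms. The lower bound holds for each observable plant and $2n\le H\le T$, even if the matrices and all noise samples are revealed. Hiding them thus costs only logarithmic factors.

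(ii) For fixed $H$, we give a polynomial-time construction that reduces the sample-complexity exponent from $pH$ to $\max\{p\lceil H/2\rceil+n,2r\}$. Assuming planted noisy XOR is hard, no polynomial-time method achieves an exponent below $p(H-3n)/2$. This holds for every rational, stable, observable plant with $A\ne0$ and every $H\ge3n+3$. Under that conjecture, the exponential cost of the horizon is computational in origin.

(iii) We derive closed-loop guarantees that are uniform over time, after a transient, and over bounded Lipschitz feedback laws with fading memory.

The upper bounds use multiscale transport [12], moment matching [13], minimum-distance selection [14] and normalized low-rank estimation [15]. Parity-based hardness is known for hidden Markov models whose transitions are designed for the purpose [16,17]. Computational gaps have also been studied for high-dimensional Wasserstein estimation [18] and tensor completion [19]. Here the plant is fixed and only two i.i.d. noise laws may be chosen. Our reduction hides a parity through a linear-systems analogue of Kilian's telescoping masks [20].

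### 1.1 Notation

We write $z_{[k,j]}$ for the stacked vector $(z_k,\dots,z_j)$. The norm $\|\cdot\|$ is the $\ell_\infty$-norm or its induced matrix norm. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the entrywise $\ell_1$, spectral and Frobenius norms. Discrete laws are identified with probability vectors. Unless stated otherwise, constants $c,c_0,c_1$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $n,m,p,r,\kappa,\rho$.

## 2 Problem Formulation

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The matrices and the noise laws $\mathbb P_w,\mathbb P_v$ are unknown. One offline trajectory $\{u_k,y_k\}_{k=1}^T$, $T\ge2$, is available.

**Assumption 1.** The order $n$ and constants $\kappa\ge1$, $\rho\in(0,1)$ are known, with $\|A^i\|\le\kappa\rho^i$ for all $i\ge0$ and $\|B\|,\|C\|,\|D\|\le\kappa$. The initial state is deterministic, with $\|x_1\|\le\kappa$. The noises are i.i.d. on $[-1,1]^n$ and $[-1,1]^p$, and the offline inputs are i.i.d. uniform on $\{\pm1\}^m$. These three sequences are mutually independent.

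Let $G_0=D$ and $G_i=CA^{i-1}B$. Extending the noises to negative times, define the stationary *disturbance response*

$$z_k=v_k+\sum_{i\ge1}CA^{i-1}w_{k-i}.$$

Under any input, including feedback,

$$y_k=\sum_{i=0}^{k-1}G_iu_{k-i}+z_k+O(\rho^k). \tag{2}$$

Our target is the law $\mathbb P_H$ of $z_{[1,H]}$.

**Remark 1.** The multi-step disturbance of [1] is $\xi_f=z_f-K_yz_p$, where $K_y$ is the block of the exact predictor acting on past outputs. This holds because $(u,y-z)$ is a noise-free trajectory. Its law is therefore a linear image of $\mathbb P_H$ with $H=T_p+T_f$. The analysis in [1] allows unstable plants and unbounded noise, but assumes a bound on the predictor error. We assume stability and bounded noise, and prove the error bound we need.

### 2.1 Ambiguity Sets

**Definition 1.** For $r\in[1,\infty)$, the Wasserstein distance $d_{W_r}(\mathbb Q,\mathbb Q')$ is the infimum of $(\mathbb E\|\zeta-\zeta'\|^r)^{1/r}$ over couplings of $\zeta\sim\mathbb Q$ and $\zeta'\sim\mathbb Q'$.

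Using the $\ell_r$ ground norm, as in [1], changes distances by a factor of at most $(pH)^{1/r}$.

An *estimator* is a possibly randomized map from the data to a law $\hat{\mathbb P}$. It *attains radius $\varepsilon$ at risk $\alpha$* if $d_{W_r}(\hat{\mathbb P},\mathbb P_H)\le\varepsilon$ with probability at least $1-\alpha$ for every system satisfying Assumption 1.

If $H$ is fixed and $\mathbb P_v$ has a bounded density, then so does $\mathbb P_H$. Any $T$ balls whose radius is a small multiple of $T^{-1/(pH)}$ then carry at most half of its mass. Hence no center with at most $T$ atoms improves on the order $T^{-1/(pH)}$.

### 2.2 Ambiguity Set Construction

Fix $\alpha\in(0,1)$ and a sufficiently large constant $c_0$. Set

$$\ell=\lceil c_0\log(T/\alpha)\rceil,\qquad b=\lceil2+\kappa^2/(1-\rho)\rceil,\qquad T_0=\lfloor T/2\rfloor .$$

Both of our estimators have three stages.

*Residuals.* For $0\le i<\ell$, compute

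$$\hat G_i=\frac1{T_0-\ell}\sum_{k=\ell+1}^{T_0}y_ku_{k-i}^\top,\qquad \hat z_k=y_k-\sum_{i=0}^{\ell-1}\hat G_iu_{k-i}, \tag{3}$$

and put $\hat G_i=0$ for $i\ge\ell$. Cut the second half of the data into $N=\lfloor(T-T_0)/(H+\ell)\rfloor$ blocks of length $H+\ell$. The last $H$ residuals of each block form a *window*.

*Rounding.* At each level $j=0,\dots,J$, round each window $\zeta$ to

$$R_j(\zeta)=\lfloor2^j\zeta+\eta\rfloor ,$$

where each coordinate of $\eta$ is a fresh sum of $\ell+1$ independent uniform variables on $[0,1]$. Let $S_j\mathbb Q$ denote the law of $R_j(\zeta)$ for $\zeta\sim\mathbb Q$. If $\|\zeta\|\le b$, then $R_j(\zeta)$ lies in

$$\mathcal I_j=\{-b2^j,\dots,b2^j+\ell\}^{pH}.$$

Rounded data outside this set are clipped to it. From the rounded windows we form an estimate $\hat\mu_j\in\mathbb R^{\mathcal I_j}$ of their law. The two estimators differ only in this step and in the choice of $J$.

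*Fusion.* *Coarsening* is the random map $X\mapsto\lfloor(X+\chi)/2\rfloor$ from $\mathcal I_j$ to $\mathcal I_{j-1}$, where $\chi$ has independent $\mathrm{Bin}(\ell+1,\frac12)$ coordinates. For a law $\mu$ on $\mathcal I_J$, let $\mu^{(j)}$ be its image after $J-j$ coarsenings. Solve the linear program

$$\mu^\star\in\arg\min_\mu\ \sum_{j=0}^J2^{-jr}\|\mu^{(j)}-\hat\mu_j\|_1 . \tag{4}$$

The center $\hat{\mathbb P}$ is the law of $2^{-J}X$ for $X\sim\mu^\star$. It is a finite list of weighted scenarios, so the convex reformulation in [1, Theorem 1] applies with these weights in place of $1/N$.

## 3 Main Results

### 3.1 Minimax Radius

Let $d=\max\{n,p,2r\}$. Let $\mathcal M$ be the set of laws of $\tilde z_{[1,H]}$, where

$$\tilde z_k=v_k+\sum_{i=0}^{\ell-1}(E_iu_{k-i}+F_iw_{k-i}),\qquad\sum_i(\|E_i\|+\|F_i\|)\le b-1. \tag{5}$$

Here the coefficients and the noise laws vary, while the inputs remain random signs.

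The first lemma reduces the problem to the individual levels. The second shows that the complexity of a level is governed by $d$, although the level has at least $2^{jpH}$ cells.

**Lemma 1.** *Let Assumption 1 hold, let $2^J\le T$, and let $T\ge c_1H\ell^3$ with $c_1$ large. With probability at least $1-\alpha/2$ over the first half of the data,*

$$\sum_{i\ge0}\|G_i-\hat G_i\|\lesssim\ell^{3/2}T^{-1/2}, \tag{6}$$

*and there is $\tilde{\mathbb P}\in\mathcal M$, determined by that half, with the following properties. Except with conditional probability $\alpha/4$, the rounded windows at every level $j$ coincide with $N$ independent draws from $S_j\tilde{\mathbb P}$. Moreover,*

$$d_{W_r}(\hat{\mathbb P},\mathbb P_H)\lesssim\frac{\ell^{3/2}}{\sqrt T}+\ell2^{-J}+\ell\Big(\sum_{j=0}^J2^{-jr}\|\hat\mu_j-S_j\tilde{\mathbb P}\|_1\Big)^{1/r}. \tag{7}$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *If $2^j\le T$ and $H+\ell\le T$, then $S_j\mathcal M$ has a $T^{-1}$-net $\mathcal F_j$ in $\|\cdot\|_1$ with $\log|\mathcal F_j|\lesssim2^{jd}\ell^{d+1}$.*

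*Proof.* See Appendix B. ∎

**Theorem 1.** *Under Assumption 1, for all $H$, $T$ and $\alpha$, there is an estimator that attains, at risk $\alpha$, the radius*

$$\varepsilon=c\,\log^4(T/\alpha)\,(H/T)^{1/d}.$$

*The constant $c$ does not depend on $H$.*

*Proof.* If $T<c_1H\ell^{4d}$, take $\hat G=0$ and the point mass at zero. This suffices because $\|z_k\|\le b$. Otherwise, let $J\ge0$ be the largest integer with $2^{Jd}\ell^{d+1}\le N$, and let $\hat\mu_j$ be the minimum-distance estimate in $\mathcal F_j$.

By [14, Theorem 6.3], its $\ell_1$ error is at most three times the distance of the true law from $\mathcal F_j$, plus four times the largest empirical deviation over the sets $\{X:\mu(X)>\mu'(X)\}$ with $\mu,\mu'\in\mathcal F_j$. Hoeffding's inequality and Lemma 2 therefore give, except with probability $\alpha/4$,

$$\|\hat\mu_j-S_j\tilde{\mathbb P}\|_1\lesssim\sqrt{2^{jd}\ell^{d+1}/N}\le2^{(j-J)d/2}\qquad(0\le j\le J).$$

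Since $d\ge2r$, each of the $J+1\lesssim\ell$ summands in (7) is $O(2^{-Jr})$. Using $N\gtrsim T/(H\ell)$, the right-hand side of (7) is

$$O\big(\ell^{2+1/r+2/d}(H/T)^{1/d}\big),$$

and $2+1/r+2/d\le4$. ∎

**Theorem 2.** *Fix any plant satisfying Assumption 1 with $(A,C)$ observable. There is $c'>0$, depending on the plant and on $r$, with the following property. For $2n\le H\le T$ and every estimator, there are admissible noise laws for which*

$$d_{W_r}(\hat{\mathbb P},\mathbb P_H)\ge c'(H/T)^{1/d}$$

*with probability at least $1/4$. This remains true if the estimator is given the matrices and all $T$ noise samples.*

*Proof.* See Appendix C. ∎

### 3.2 Polynomial-Time Radius

The nets in Theorem 1 are too large to search efficiently. A tractable alternative uses the fact that the two halves of a window interact only through the state. The table of their joint probabilities then has low approximate rank.

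**Theorem 3.** *Fix $H\ge2$ and let $d_H=\max\{p\lceil H/2\rceil+n,\,2r\}$. Under Assumption 1, an estimator computed by truncated singular value decompositions and the linear program (4) attains, at risk $\alpha$, the radius*

$$\varepsilon=c_H\log^4(T/\alpha)\,T^{-1/d_H}.$$

*Its center has $O(T^2)$ atoms, and its running time is polynomial in $T$. The constants may depend on $H$, but the degree of the polynomial does not.*

*Proof.* See Appendix D. ∎

The matching lower bound rests on a standard average-case conjecture [21,22]; see [19,23] for supporting evidence. A *$q$-XOR sample* consists of a uniformly random $q$-subset $I\subset\{1,\dots,M'\}$ and a sign $\omega$. In the *null* case, $\omega$ is independent and unbiased. In the *planted* case, $\omega=\nu\prod_{i\in I}s_i$. Here $s\in\{\pm1\}^{M'}$ is a uniform secret shared by all samples, and $\nu$ is a fresh sign with mean $\vartheta$.

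**Assumption 2 (planted noisy XOR).** For every $q\ge3$ and $\epsilon>0$ there is $\vartheta\in(0,1)$ such that no randomized polynomial-time algorithm, given $(M')^{q/2-\epsilon}$ samples, distinguishes the two cases with both error probabilities at most $1/3$ for all large $M'$.

A polynomial-time estimator reads polynomially many digits of the data. It may return its center as a sampling circuit, so the number of atoms is no obstacle.

**Theorem 4.** *Let Assumption 2 hold. Fix a plant satisfying Assumption 1, with rational matrices, $x_1=0$, $(A,C)$ observable and $A\ne0$. Fix $H\ge3n+3$ and*

$$\gamma>\frac{2}{p(H-3n)}.$$

*No polynomial-time estimator achieves $d_{W_1}(\hat{\mathbb P},\mathbb P_H)\le T^{-\gamma}$ with probability at least $3/4$ for all admissible noise laws and all large $T$. The estimator may know the matrices, and the degree of its running time may depend on them and on $H$.*

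*Proof.* See Appendix E. ∎

**Remark 2.** Since $d_{W_r}\ge d_{W_1}$, the bound applies to every $r$. The condition $A\ne0$ cannot be dropped. If $A=0$, the $z_k$ are i.i.d. and the product construction of [7] applies to them.

### 3.3 Closed-Loop Guarantee

Let $\mathcal U\subseteq[-1,1]^m$ be closed. Let $\Pi_\Lambda$ consist of all maps $\pi$ from bounded sequences in $\mathbb R^p$ to $\mathcal U$ such that

$$\|\pi(\zeta_1,\zeta_2,\dots)-\pi(\zeta_1',\zeta_2',\dots)\|\le\Lambda\sum_{i\ge1}\rho^i\|\zeta_i-\zeta_i'\|.$$

In a new run of (1), with fresh noise and $\|x_1\|\le\kappa$, apply $u_k=\pi(\hat z_{k-1},\hat z_{k-2},\dots)$. The residuals are computed as in (3), and signals before time 1 are zero. For $k\ge\ell$ we have $(u_k,y_k)=\Psi_\pi(\hat z_k,\hat z_{k-1},\dots)$, where

$$\Psi_\pi(\zeta_0,\zeta_1,\dots)=\Big(\pi(\zeta_1,\dots),\ \zeta_0+\sum_{i<\ell}\hat G_i\,\pi(\zeta_{i+1},\dots)\Big).$$

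Take $\hat{\mathbb P}$ from Theorem 1 with $H=2\ell$. Let $\hat{\mathbb Q}_\pi$ be the law of $\Psi_\pi$ evaluated on a draw from $\hat{\mathbb P}$, read backward in time and padded with zeros.

**Theorem 5.** *Under Assumption 1, with probability at least $1-\alpha$ over the offline stage, the following holds for all $\Lambda\geq 0$, all $\pi\in\Pi_\Lambda$ and all $k\ge3\ell$:*

$$d_{W_r}\big(\mathrm{law}(u_k,y_k),\hat{\mathbb Q}_\pi\big)\le\varepsilon_\Lambda:=c(1+\Lambda)\ell^5T^{-1/d}.$$

*On this event, let $f$ and $h$ be Lipschitz functions of $(u,y)$ with constants $L_{\rm obj}$ and $L_{\rm con}$, let $\beta\in(0,1)$, and let $\pi^\star$ solve*

$$\min_{\pi\in\Pi_\Lambda}\ \mathbb E_{\hat{\mathbb Q}_\pi}f\quad\text{s.t.}\quad\mathrm{CVaR}^{1-\beta}_{\hat{\mathbb Q}_\pi}(h)+L_{\rm con}\varepsilon_\Lambda/\beta\le0. \tag{8}$$

*Then, at every $k\ge3\ell$, the closed loop under $\pi^\star$ satisfies $\mathrm{CVaR}^{1-\beta}(h(u_k,y_k))\le0$. Its expected cost at time $k$ exceeds by at most $2L_{\rm obj}\varepsilon_\Lambda$ that of any $\pi\in\Pi_\Lambda$ meeting this constraint with margin $2L_{\rm con}\varepsilon_\Lambda/\beta$.*

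*Proof.* In the small-$T$ case of Theorem 1, the distance bound follows from boundedness. Otherwise, (2), (6) and $\|u_t\|\le1$ show that all $\hat z_t$ are bounded and that $\|\hat z_t-z_t\|\lesssim\ell^{3/2}T^{-1/2}$ for $t>\ell$, whatever the policy.

The map $\Psi_\pi$ is $O(1+\Lambda)$-Lipschitz in the supremum norm. Setting its arguments beyond the first $2\ell$ to zero changes its value by $O(\Lambda\rho^\ell)$. Theorem 1 now gives the distance bound.

Finally, $\mathrm{CVaR}^{1-\beta}(h)=\inf_t\{t+\mathbb E(h-t)_+/\beta\}$. The true and predicted CVaR therefore differ by at most $L_{\rm con}\varepsilon_\Lambda/\beta$, and the costs by at most $L_{\rm obj}\varepsilon_\Lambda$. Thus $\pi^\star$ meets the true constraint, and every policy with the stated margin is feasible in (8). Comparing predicted costs completes the proof. ∎

These guarantees average over the online noise. They are not conditional on the online history.

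## 4 Example

The plant simulated in [1] has $n=2$ and $p=1$. It is stable and observable, with $A\ne0$. Drive it with noises satisfying Assumption 1 and take $r=1$. The table gives the exponent $a$ in the worst-case data length $\varepsilon^{-a}$ needed for radius $\varepsilon$, ignoring logarithms. The entries are computed from the theorems.

| Method | $H=15$ | $H=40$ |
|---|---|---|
| Empirical law of the windows | 15 | 40 |
| Polynomial time, achieved (Theorem 3) | 10 | 22 |
| Polynomial time, conditional lower bound (Theorem 4) | 4.5 | 17 |
| Unrestricted computation (Theorems 1 and 2) | 2 | 2 |

## 5 Conclusion

For stable plants with independent bounded noises, one input-output trajectory gives an ambiguity set as small, up to logarithms, as one built from the noise samples themselves. The horizon does not enter the optimal exponent. Under the planted XOR conjecture, it does enter the exponent of every polynomial-time method, and the best such exponent is $pH/2+O(1)$. In that case, tractable methods for long horizons must restrict the noise laws or certify less than the whole distribution. The additive constant in this exponent, unstable plants and heavy-tailed noise remain open.

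## Appendix A. Proof of Lemma 1

*Markov parameters.* The inputs are centered and independent, with identity covariance, so $\mathbb E\hat G_i=G_i$ for $i<\ell$. By stability, changing one triple $(u_k,w_k,v_k)$ changes each entry of $\hat G_i$ by $O(1/T)$. McDiarmid's inequality and a union bound give entrywise errors $O(\sqrt{\ell/T})$ with probability at least $1-\alpha/2$. The tail $i\ge\ell$ contributes $O(\rho^\ell)$. This proves (6), and the sum in (6) is at most 1 for large $c_1$.

*Independent windows.* Define $\tilde z$ by (5), with $E_i=G_i-\hat G_i$, $F_0=0$ and $F_i=CA^{i-1}$. Given the first half of the data, its $N$ windows depend on disjoint sets of variables. They are i.i.d. with a law $\tilde{\mathbb P}\in\mathcal M$, and

$$d_{W_r}(\tilde{\mathbb P},\mathbb P_H)\lesssim\ell^{3/2}T^{-1/2}. \tag{A.1}$$

Also $\|\hat z_k-\tilde z_k\|\lesssim\rho^\ell$ on these windows. The fractional part of each coordinate of $\eta$ is uniform. Rounding both sequences with the same $\eta$ therefore produces a disagreement somewhere with probability $O(T2^J\rho^\ell)\le\alpha/4$.

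*Consistency of the levels.* Twice a uniform variable on $[0,1]$ is the sum of a fair bit and an independent uniform variable. Hence $2\eta$ has the law of $\eta+\chi$, and

$$\lfloor2^{j-1}\zeta+\eta\rfloor\overset{\rm law}=\big\lfloor(\lfloor2^j\zeta+\eta\rfloor+\chi)/2\big\rfloor .$$

It follows that $(S_J\tilde{\mathbb P})^{(j)}=S_j\tilde{\mathbb P}$.

*Transport.* Let $X_J,\dots,X_0$ and $X'_J,\dots,X'_0$ be coarsening chains started from laws $\mu$ and $\mu'$. They have the same transition kernels. The laws of the prefixes $(X_0,\dots,X_j)$ and $(X'_0,\dots,X'_j)$ are therefore at $\ell_1$ distance $\|\mu^{(j)}-\mu'^{(j)}\|_1$.

Couple the chains by first matching the common mass of full sequences. Then match as much of the remaining mass as possible within prefixes ending at level $J-1$, and so on. This coupling is maximal for every prefix length at once.

Along either chain, $\|2^{-j}X_j-2^{-(j-1)}X_{j-1}\|\le(\ell+1)2^{-j}$. If the lowest level of disagreement is $j\ge1$, this gives $\|2^{-J}(X_J-X'_J)\|\lesssim\ell2^{-j}$. For $j=0$, the same bound follows from the size of $\mathcal I_J$. Thus

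$$\mathbb E\|2^{-J}(X_J-X_J')\|^r\lesssim\ell^r\sum_j2^{-jr}\|\mu^{(j)}-\mu'^{(j)}\|_1 .$$

Take $\mu=\mu^\star$ and $\mu'=S_J\tilde{\mathbb P}$. Since $\mu'$ is feasible in (4), the last sum is at most twice the sum in (7). Combining this with (A.1) and $\|2^{-J}R_J(\zeta)-\zeta\|\le(\ell+1)2^{-J}$ proves (7). ∎

## Appendix B. Proof of Lemma 2

Differentiating the density of $\eta$ replaces one uniform factor by a difference of two point masses. Each partial derivative of order $i\le\ell$ therefore has $L^1$-norm at most $2^i$. For directions $\zeta_1,\dots,\zeta_i$, this gives

$$\|\partial_{\zeta_1}\cdots\partial_{\zeta_i}S_j\delta_\zeta\|_1\le\prod_{t=1}^i\big(2^{j+1}\|\zeta_t\|_1\big), \tag{B.1}$$

where $\delta_\zeta$ is the point mass at $\zeta$ and derivatives are taken in $\zeta$.

Each $w_k$ enters the window (5) as $\Gamma_kw_k$, with $\|\Gamma_kw\|_1\le pb\|w\|$. Partition $[-1,1]^n$ into $O(2^{jn})$ cubes of half-side $\theta=(2^{j+1}pbn)^{-1}$. On a cube with center $w^0$, write $w=w^0+\theta s$ with $s\in[-1,1]^n$.

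Fix all other variables, and let $\zeta$ be their contribution to the window. By (B.1), the partial derivatives of order $i\le\ell$ of $s\mapsto S_j\delta_{\zeta+\Gamma_kw}$ have norm at most $n^{-i}$. Its Taylor polynomial of degree $\ell-1$ has remainder at most $1/\ell!$, and the norms of its coefficients sum to at most 3.

The *local moments* of $\mathbb P_w$ are the integrals, over each cube, of the monomials in $s$ of degree less than $\ell$. There are $O(2^{jn}\ell^n)$ of them, and all lie in $[-1,1]$. If two laws have local moments within $\delta$ of each other, exchanging them at one time $k$ changes $S_j\tilde{\mathbb P}$ by at most

$$O(2^{jn}\delta)+2/\ell!\,.$$

At most $H+\ell$ such exchanges are needed. The same argument applies to $\mathbb P_v$, with $p$ in place of $n$.

By (B.1), changing the $O(\ell)$ entries of the $E_i$ and $F_i$ by at most $\delta$ changes $S_j\tilde{\mathbb P}$ by $O(2^jH\ell\delta)$.

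Take $\delta$ to be a small multiple of $T^{-d-3}$. Group the members of $\mathcal M$ by rounding all local moments and coefficients to a $\delta$-grid, and choose one member from each nonempty group. Their images form a $T^{-1}$-net. There are $O(2^{jd}\ell^d)$ bounded parameters, so its log-cardinality is $O(2^{jd}\ell^{d+1})$. ∎

## Appendix C. Proof of Theorem 2

We give the estimator the noise samples and treat the three possible values of $d$ separately. Constants may depend on the plant.

**The case $d=2r$.** Let $w=0$. Let $v$ equal the first basis vector with probability $\frac12\pm\frac1{8\sqrt T}$, and zero otherwise. By Pinsker's inequality, the two laws of $T$ samples are at total variation distance at most $1/2$. Every test therefore errs with probability at least $1/4$ under one of them.

The function $\theta\mapsto\Pr\{\mathrm{Bin}(H,\theta)>H/2\}$ has derivative $\gtrsim\sqrt H$ for $|\theta-\frac12|\le1/(8\sqrt H)$. The two window laws are thus at total variation distance $\gtrsim\sqrt{H/T}$. Distinct atoms are at distance 1, so their Wasserstein distance is $\gtrsim(H/T)^{1/(2r)}$.

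**The case $d=n$.** Let $v=0$, and let $\mathcal O$ be the $n$-step observability matrix. Eliminating the state gives

$$Y:=\mathcal O^\dagger z_{[n+1,2n]}-A^n\mathcal O^\dagger z_{[1,n]}=\sum_{k=1}^{2n-1}\Gamma_kw_k,\qquad\Gamma_n=I,$$

for fixed matrices $\Gamma_k$. A window contains $\lfloor H/(2n)\rfloor$ independent copies of $Y$, each an $O(1)$-Lipschitz function of the window.

Choose a cube $\mathcal B\subset[-1,1]^n$ at positive distance from $0$ and from $\Gamma_k\mathcal B$ whenever $\Gamma_k\ne I$. A small cube around a generic point works. Put $M=\lceil100T/H\rceil$, and let $\delta$ be a sufficiently small multiple of $M^{-1/n}$.

*Separated supports.* The set $\mathcal B\cap\delta\mathbb Z^n$ has $\gtrsim\delta^{-n}$ points. Apply the pigeonhole principle to the residues of the $\Gamma_kw$ modulo $\delta$. This yields a subset $\mathcal A$ of $2M$ points such that

$$\mathrm{dist}\big(\Gamma_k(w-w'),\delta\mathbb Z^n\big)\le4^{-n}\delta/(8n)\qquad\text{for all }k\text{ and all }w,w'\in\mathcal A .$$

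Suppose all $w_k$ lie in $\mathcal A\cup\{0\}$. Modulo $\delta$, each coordinate of $Y$ then lies in a union of $2^{2n-1}$ arcs of length at most $4^{-n}\delta/2$, one for each pattern of zero noises. It therefore avoids an arc of length $4^{-n}\delta$.

Cut $\mathbb R^n$ into cubes of side $\delta$ at the midpoints of the avoided arcs, and let $[Y]$ be the cube containing $Y$. Attainable values in different cubes are at least $4^{-n}\delta$ apart. The points of $\mathcal A$ occupy distinct cubes.

*Separated laws.* Pair the points of $\mathcal A$ and put $\vartheta=1/(2\sqrt H)$. For $s\in\{\pm1\}^M$, let $\nu_s$ give the $i$-th pair the masses $(1\pm\vartheta s_i)/(2M)$. Let $w\sim\nu_s$ with probability $\epsilon=1/(16n^2)$, and $w=0$ otherwise.

Replace $\nu_s$ by $\nu_{s'}$ one time index at a time, and restrict the resulting changes in the law of $[Y]$ to the cubes occupied by $\mathcal A$. At each replacement, the other noises all vanish with probability at least $1-2n\epsilon$. On that event, an index with $\Gamma_k=I$ contributes $\epsilon(\nu_s-\nu_{s'})$, and any other index contributes nothing. The remaining events contribute at most $4n^2\epsilon^2\|\nu_s-\nu_{s'}\|_1$ in total. Hence

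$$\|\mathrm{law}_s[Y]-\mathrm{law}_{s'}[Y]\|_1\ge\tfrac\epsilon2\|\nu_s-\nu_{s'}\|_1 .$$

The Varshamov–Gilbert bound [24, Lemma 2.9] gives at least $2^{M/8}$ sign vectors at pairwise Hamming distance at least $M/8$. For any two of them, $\|\nu_s-\nu_{s'}\|_1\ge\vartheta/4$. The squared Hellinger distance between the laws of $[Y]$ is then $\gtrsim1/H$. Tensorizing over the independent copies gives total variation distance $\gtrsim1$. Because the cubes are separated, the window laws are at $d_{W_1}$-distance $\gtrsim\delta\gtrsim(H/T)^{1/n}$.

The Kullback–Leibler divergence between the corresponding laws of $T$ noise samples is at most $4T\vartheta^2=T/H$. By Fano's inequality, every test among these sign vectors has worst-case error probability at least

$$1-\frac{T/H+\log2}{(M/8)\log2}\ge\frac12 .$$

An estimate within less than half the separation would identify $s$, which proves the bound.

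**The case $d=p$.** Take $w=0$, $Y=z_1=v_1$ and $\mathbb P_v=\nu_s$, supported on $2M$ points of $[-1,1]^p$ with separation $\gtrsim M^{-1/p}$. The last two paragraphs apply with $p$ in place of $n$. ∎

## Appendix D. Proof of Theorem 3

Constants, including $c_0$, may depend on $H$. As before, we may assume $T\ge c_1H\ell^{4d_H}$. Let $J$ be the largest integer with $2^{Jd_H}\ell^{2d_H-1}\le N$, and put $p'=p\lceil H/2\rceil$.

Fix $j\le J$. View $S_j\tilde{\mathbb P}$ as a matrix $Q$, with rows indexed by the first $\lfloor H/2\rfloor$ rounded outputs and columns by the others. Both dimensions are at most

$$L=((2b+2)\ell2^j)^{p'}.$$

The choice of $J$ gives $N/L\gtrsim\ell^2$ and $\ell^{3/2}T^{-1/2}\le2^{-J}$.

*Approximate rank.* Write the second half of the window (5) as $\zeta+\zeta'$, where $\zeta$ collects the variables with time index at most $\lfloor H/2\rfloor$. Then $\zeta'$ is independent of the pair formed by $\zeta$ and the first half.

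By (6), $\zeta$ lies within $O(2^{-J})$ of a bounded set of free responses of the plant. These belong to a subspace of dimension at most $n$. The range of $\zeta$ can therefore be partitioned into $O(2^{jn})$ cells of $\ell_1$-radius $2^{-j-1}$.

On each cell, replace the conditional law of the rounded second half, as a function of $\zeta$, by its Taylor polynomial of degree $\ell-1$. By (B.1), the error is at most $1/\ell!$. Each pair of a cell and a monomial contributes a rank-one matrix. Hence there is a matrix $Q^0$ with

$$\|Q-Q^0\|_1\le1/\ell!\,,\qquad\operatorname{rank}Q^0\le\varrho:=\lceil c\,2^{jn}\ell^{p'}\rceil .$$

*Normalization.* Split the rounded windows into two groups of nearly equal size. From the first group, compute the empirical row and column frequencies and add $1/L$ to each. Call the results $a_i$ and $a'_i$. Each family sums to at most 2.

Apply the multiplicative Chernoff bound to the marginal probabilities that exceed $1/L$. Except with probability $\alpha/(8(J+1))$, every weight is at least half the corresponding true marginal probability. Define

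$$\mathcal D(X)=\mathrm{diag}(a)^{-1/2}\,X\,\mathrm{diag}(a')^{-1/2}.$$

*Estimation.* Let $\hat Q$ be the empirical table of the second group. One sample contributes to $\mathcal D(\hat Q)$ a matrix $Z$ with

$$\|Z\|_2\le L,\qquad\|\mathbb EZZ^\top\|_2\le2L,\qquad\|\mathbb EZ^\top Z\|_2\le2L .$$

The matrix Bernstein inequality [25, Theorem 1.6] bounds the probability that $\|\mathcal D(\hat Q-Q)\|_2>t$ by $2L\exp(-c'Nt^2/(L+Lt))$, with $c'>0$ absolute. Also $\|\mathcal D(Q-Q^0)\|_2\le L/\ell!$. Thus, except with probability $\alpha/(8(J+1))$,

$$\|\mathcal D(\hat Q-Q^0)\|_2\lesssim\sqrt{L\ell/N}.$$

Let $X$ be the rank-$\varrho$ truncated singular value decomposition of $\mathcal D(\hat Q)$, and set $\hat\mu_j=\mathcal D^{-1}(X)$. The matrix $X-\mathcal D(Q^0)$ has rank at most $2\varrho$ and spectral norm at most $2\|\mathcal D(\hat Q-Q^0)\|_2$. By Cauchy–Schwarz,

$$\|\hat\mu_j-Q\|_1\le2\|X-\mathcal D(Q^0)\|_F+1/\ell!\lesssim\sqrt{\varrho L\ell/N}\lesssim2^{(j-J)d_H/2}.$$

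Substituting in (7) gives a radius $O(\ell^22^{-J})=O(\ell^4T^{-1/d_H})$.

Finally, $|\mathcal I_j|\le L^2\lesssim T^2$ at every level. The decompositions and the linear program thus have polynomial size, with degree independent of $H$. Inverse-polynomial numerical accuracy suffices in each step. ∎

## Appendix E. Proof of Theorem 4

Put $q=H-3n\ge3$. Constants may depend on the plant, $H$ and $\gamma$. A quantity is *negligible* if it decays faster than every power of $T$.

We modulate Gaussian noise densities by cosines whose signs carry the secret. The frequencies are chosen so that the outputs reveal only products of $q$ consecutive signs.

### E.1 Frequencies

Observability and $A\ne0$ imply $CA\ne0$. Choose a rational $\theta\in\mathbb R^p$ such that the vectors $g_i=(A^\top)^iC^\top\theta$ satisfy $g_1\ne0$. By stability, $g_1$ is not an integer multiple of $g_0$. Let $n_0\le n$ be the dimension of the span of all the $g_i$, so that $g_0,\dots,g_{n_0-1}$ is a basis of it.

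For scalars $\tau_1,\dots,\tau_H$, define

$$\lambda_0=0,\qquad\lambda_j=g_0\tau_j+A^\top\lambda_{j-1}. \tag{E.1}$$

Treat $\tau_1,\dots,\tau_F$ as free variables, where $F=H-n_0$. The remaining $n_0$ scalars are the unique linear functions of $\lambda_F$ for which $\lambda_H=0$.

Consider the finitely many equations

$$\epsilon_1\lambda_{j_1}=\epsilon_2g_0\tau_{j_2}+\epsilon_3A^\top\lambda_{j_3},\qquad\epsilon_i\in\{0,\pm1\},\quad1\le j_i\le H. \tag{E.2}$$

Call the $i$-th term *low* if $\epsilon_i\ne0$ and $j_i\le q$.

**Lemma 3.** *The free variables have rational values for which the following hold.*

*(a) For $j\le q$, we have $\tau_j\ne0$ and $\tau_j\ne\pm\tau_i$ for all $i\ne j$.*

*(b) Every valid equation (E.2) with a low term has $j_1=j_2$ and $\epsilon_1=\epsilon_2\ne0$. If $j_1>1$ or the third term is low, then also $j_3=j_1-1$ and $\epsilon_3=\epsilon_1$.*

*Proof.* Choose rational values outside finitely many proper subspaces, so that each equation under consideration holds only if it is an identity of linear forms. The *degree* of a nonzero form is the largest index of a free variable appearing in it. A term of (E.2) with $\epsilon_i\ne0$ and index at most $F$ has degree equal to its index. Its leading coefficient is $\pm g_0$ for the first two terms and $\pm g_1$ for the third.

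For $n_0\le i\le F$, the coefficients of $\tau_i,\dots,\tau_{i-n_0+1}$ in $\lambda_i$ are the basis vectors $g_0,\dots,g_{n_0-1}$. A linear function of $\lambda_i$ is therefore either the zero form or has degree greater than $i-n_0$. This has two consequences.

- A term with index greater than $F$ is zero or has degree greater than $F-n_0$. Together with the preceding paragraph, this proves (a).
- A combination of terms with indices greater than $F-n_0$ is a linear function of $\lambda_{F-n_0}$ and $\tau_{F-n_0+1},\dots,\tau_F$. It is zero or has degree greater than $F-2n_0\ge q$.

Suppose an identity has a low term and a nonzero term with index greater than $F$. The remaining term must then have degree, and hence index, greater than $F-n_0$. The second consequence gives a contradiction. So all nonzero terms have indices at most $F$.

If the third term were nonzero and had the largest degree, possibly tied, then $g_1$ would be an integer multiple of $g_0$. The leading coefficients of the first two terms must therefore cancel, giving $j_1=j_2$ and $\epsilon_1=\epsilon_2\ne0$. What remains is $\epsilon_1A^\top\lambda_{j_1-1}=\epsilon_3A^\top\lambda_{j_3}$. Comparing degrees and leading coefficients proves (b). ∎

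### E.2 Noise laws

Choose $\epsilon>0$ with $\gamma(q/2-2\epsilon)>1/p$, and take $\vartheta$ from Assumption 2. For an XOR instance on $M'$ variables, set

$$M=\lfloor M'/q\rfloor,\qquad T=\lfloor M^{q/2-2\epsilon}\rfloor,\qquad\Omega=\log T .$$

Split the first $qM$ entries of the secret into blocks $s_1,\dots,s_q\in\{\pm1\}^M$. Choose grid points $\bar v(1),\dots,\bar v(M)\in[0,\frac12]^p$ with separation $\Delta\asymp M^{-1/p}$, and put $\delta=\Delta/\Omega^2$. Let $\varphi$ denote a standard Gaussian density.

The process noise is $w=\delta\tilde w$, where $\tilde w$ has density proportional to

$$\varphi(\tilde w)\Big(1+\frac1H\sum_{j=1}^H\cos(\Omega\lambda_j^\top\tilde w)\Big).$$

The measurement noise is generated as follows.

1. Draw a *label* $a$, equal to each of $1,\dots,H$ with probability $\epsilon_0=1/(100H^2)$, and to $0$ otherwise. Put $\tau_0=0$.
2. Draw an *index* $i$ uniformly from $\{1,\dots,M\}$.
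3. Set the *sign* $\sigma=\nu s_1(i)$ if $a=1$, where $\nu$ is a fresh sign with mean $\vartheta$. Set $\sigma=s_a(i)$ if $2\le a\le q$, and $\sigma=1$ otherwise.
4. Set $v=\bar v(i)+\delta\tilde v$, where $\tilde v$ has density proportional to $\varphi(\tilde v)\big(1+\sigma\cos(\Omega\tau_a\theta^\top\tilde v)\big)$.

The *null model* is the same, with all $s_j\equiv1$ and $\nu$ unbiased.

To satisfy Assumption 1, condition on $\|\tilde w\|,\|\tilde v\|\le\Omega$. This changes the joint law of $O(T)$ noises by a negligible amount, so we omit the conditioning when computing expectations of bounded functions of them. Let $\mathbb P_H^s$ and $\mathbb P_H^0$ be the resulting window laws.

### E.3 Separation of the window laws

For large $T$, stability gives $\|z_k-\bar v(i_k)\|=O(\delta\Omega)<\Delta/4$. Thus $z_k$ determines both $i_k$ and $\zeta_k=(z_k-\bar v(i_k))/\delta$. With $k_j=H+1-j$, define

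$$\Phi(z_{[1,H]})=\Big(\prod_{j=1}^qs_j(i_{k_j})\Big)\exp\Big(\mathrm i\Omega\sum_{j=1}^H\tau_j\theta^\top\zeta_{k_j}\Big).$$

By (E.1) and $\lambda_H=0$,

$$\sum_{j=1}^H\tau_j\theta^\top\zeta_{k_j}=\sum_{j=1}^H\tau_j\theta^\top\tilde v_{k_j}+\sum_{j=1}^{H-1}\lambda_j^\top\tilde w_{k_j-1}.$$

Hence $\mathbb E\Phi$ factors over independent noises. The Gaussian characteristic function is positive, and it is negligible at $\Omega$ times any fixed nonzero vector. Using Lemma 3(a), we obtain the following values up to negligible errors.

- Each process-noise factor is at least $1/(4H)$.
- Each measurement-noise factor with $j>q$ is at least $\epsilon_0/4$.
- The factor with $j\le q$ equals $\frac{\epsilon_0}2\,\mathbb E[s_j(i)\sigma\mid a=j]$.

Under $\mathbb P^s_H$, all factors are bounded away from zero. Under $\mathbb P^0_H$, the factor with $j=1$ is negligible. On the union of the two supports, $\Phi$ has Lipschitz constant $O(\Omega/\delta)$. Therefore, uniformly in $s$,

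$$d_{W_1}(\mathbb P_H^s,\mathbb P_H^0)\gtrsim M^{-1/p}\Omega^{-3}\gg T^{-\gamma}. \tag{E.3}$$

### E.4 Information in the data

A *run* is a stretch of consecutive times carrying the labels $q,q-1,\dots,1$ in this order. Distinct runs are disjoint.

**Lemma 4.** *Fix the inputs, indices and labels at times $1,\dots,T$, with $a_k=0$ for $k\le q$. Consider two sign sequences that equal 1 wherever the label is outside $\{1,\dots,q\}$ and have the same product over every run. The corresponding laws of $y_{[1,T]}$ are at negligible total variation distance.*

*Proof.* Extend the trajectory beyond $T$ with zero labels. The two sequences are connected by at most $T$ moves. Each move flips one sign outside all runs, or two signs in the same run. It suffices to treat one move.

Let $\mathcal K$ be the set of times at distance less than $q$ from a flipped sign. It has bounded size, and all its elements are at least 2. Let $f$ be a function of the outputs with $|f|\le1$.

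Expand into exponentials the cosines in the densities of $\tilde v_k,\tilde w_{k-1},\tilde w_k$ for $k\in\mathcal K$. This writes $\mathbb Ef$ as a sum of $O(1)$ terms, each a bounded coefficient times

$$\mathbb E'\Big[f\exp\Big(\mathrm i\Omega\sum_k e_k\tau_{a_k}\theta^\top\tilde v_k+\mathrm i\Omega\sum_k\psi_k^\top\tilde w_{k-1}\Big)\Big].$$

Under $\mathbb E'$, the expanded variables are independent standard Gaussians and the other noises keep their laws. Here $e_k\in\{0,\pm1\}$, with $e_k=0$ when $a_k=0$, and $\psi_k\in\{0,\pm\lambda_1,\dots,\pm\lambda_H\}$. By Lemma 3(a), the normalizing constants at flipped times differ negligibly from 1. Apart from these constants, the flipped signs enter only through the factor $\prod_{k:e_k\ne0}\sigma_k$ of the coefficient.

For any $x\in\mathbb R^n$ and $k\in\mathcal K$, the translation

$$(\tilde w_{k-1},\tilde v_k,\tilde w_k)\mapsto(\tilde w_{k-1}+x,\ \tilde v_k-Cx,\ \tilde w_k-Ax)$$

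leaves every output unchanged. It shifts the phase by

$$\Omega\,x^\top\big(\psi_k-e_kg_0\tau_{a_k}-A^\top\psi_{k+1}\big).$$

The vector in parentheses takes finitely many values. If it is nonzero for some $k\in\mathcal K$, take $x$ equal to it and integrate out the Gaussian component along this translation. This produces a factor at most $\exp(-c'\Omega^2)$ with $c'>0$, so the term is negligible.

In each remaining term, an equation (E.2) holds at every $k\in\mathcal K$. Suppose $e_k\ne0$ at a flipped time, whose label is $j\le q$. Lemma 3(b) gives $\psi_k=\pm\lambda_j$ and, if $j>1$, $\psi_{k+1}=\pm\lambda_{j-1}$. Applying it repeatedly shows that the next $j-1$ times have labels $j-1,\dots,1$ and that the preceding $q-j$ times have labels $q,\dots,j+1$. It also shows that $e$ is nonzero at all these times.

Thus a flipped sign occurs in such a term only if it belongs to a run, and then every sign of that run occurs. Neither type of move changes the product of the signs in the term. ∎

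### E.5 Reduction

Suppose the estimator excluded by Theorem 4 exists. Given $(M')^{q/2-\epsilon}$ XOR samples, keep those with exactly one variable in each block. A constant fraction survives, so at least $T$ remain with probability $1-o(1)$. Each is a tuple $(i_1,\dots,i_q,\omega)$ with independent uniform indices. In the planted case, $\omega=\nu\prod_js_j(i_j)$.

Draw the labels $a_1,\dots,a_T$. With probability at least $0.99$, the first $q$ labels are zero. Assign a fresh XOR sample to each run, placing index $i_j$ at label $j$ and sign $\omega$ at label 1. Set all other signs to 1 and draw all other indices uniformly. Then draw the noises and inputs, and simulate (1).

For every secret, the labels, indices and run products have the same joint law as in the planted model of Section E.2. In the null case, they have the law of the null model. By Lemma 4, the simulated data are within total variation distance $0.01+o(1)$ of genuine data from the corresponding model.

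The simulation takes polynomial time. The modulated Gaussians can be drawn by rejection sampling. Given the past and the current input, each output has a density bounded by $O(\delta^{-p})$. Computing with polynomially many extra digits therefore reproduces the digits read by the estimator with probability $1-o(1)$.

Run the estimator and clip samples from its center to $[-b,b]^{pH}$, which cannot increase its error. The law $\mathbb P_H^0$ is known and can be sampled to any inverse-polynomial accuracy. Since $pH$ is fixed, polynomially many samples from each law and a minimum-cost matching determine $d_{W_1}(\hat{\mathbb P},\mathbb P_H^0)$ to within $T^{-\gamma}/2$, with probability $1-o(1)$ [6].

Answer "null" if the computed distance is at most $2T^{-\gamma}$. By (E.3), both error probabilities are at most $1/4+0.01+o(1)<1/3$. This contradicts Assumption 2. ∎
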